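# Stable Steady Firing in Sparsely-connected Low-activity Attractor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which activation (firing-rate) functions let a sparsely-connected network hold a memory as stable steady firing, and which of them is best. The network has $N$ neurons with a smooth bounded activation function. Each has about $K$ independently drawn inputs, where $(\log N)^3\le K=N^{o(1)}$. A state is *steady* if an iteration moves it by a vanishing amount per neuron, and *stable* if small random perturbations are amplified by at most a bounded factor. We prove that *every* stable steady state has the Gaussian input fields predicted by the independence assumption, for any weights that obey natural size bounds and do not depend on the wiring. For Hebbian networks with coding level $p\le 1/2$ and positive load, this characterizes all stable retrieval states. In each of them at least a fraction $p/2$ of the neurons must fire, and this constant is sharp. Among non-negative nondecreasing functions with restricted activity, capacity is maximized at the edge of stability, by a function with a threshold and a *quadratic* onset rather than by a Threshold-Sigmoid. The only possible exception is when the unrestricted optimum already meets the restriction.

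## 1 Introduction

Persistent activity in the cortex is commonly modeled as a stable steady state of a Hebbian network. [Meilijson and Ruppin, 1996] asked which activation function serves such a network best when its connectivity is sparse and its activity is low. They treated the input fields as independent Gaussian variables, maximized the signal-to-noise ratio of a single iteration, and obtained the *Threshold-Sigmoid (TS)*. This leaves open the question for the attractors themselves. The usual justification of Gaussian fields [Derrida *et al.*, 1987] holds only until signals start to travel around loops, so it says nothing about a state reached later. Nor does a single iteration reveal whether the network can come to rest.

Several lines of work bear on this gap. Dynamical mean-field theory gives a stability criterion for the Gaussian solution [Sompolinsky *et al.*, 1988, Kadmon and Sompolinsky, 2015], and predicts that sparse Hebbian networks may turn chaotic before they reach capacity [Tirozzi and Tsodyks, 1991, Pereira-Obilinovic *et al.*, 2023]. It does not exclude other steady states. Worst-case arguments cover all states, but concern binary neurons at small load [Komlós and Paturi, 1993]. [Cohen and Lengyel, 2025] study how the activation function affects the stability of prescribed graded patterns. Closest to our method are the calculations of the mean number of equilibria in Gaussian models [Wainrib and Touboul, 2013, Ben Arous *et al.*, 2021, Stubenrauch *et al.*, 2023, arXiv:2612.36818, arXiv:2612.43803]. For the chaotic network with independent Gaussian weights, Stubenrauch *et al.* find exponentially many equilibria, which are unstable and have *non-Gaussian* fields. Steadiness alone is therefore not expected to make the fields Gaussian.

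Here we show that steadiness and stability together do. The result holds for all states at once, regardless of how or when they are reached. It assumes independent sparse wiring and a smooth bounded activation function, and it understands stability as bounded amplification of random perturbations. Within this setting, a search over all activation functions and all stable retrieval states of a Hebbian network becomes a variational problem for one neuron. Its solution differs from the single-iteration one in two ways. Below a certain level of activity, no function gives stable retrieval at any positive load. Above that level, the best monotone function has no corner at its threshold, unless it is the unrestricted optimum.

Section 2 treats general weights and proves that stable steady fields are Gaussian. Section 3 characterizes the stable retrieval states of Hebbian networks. Section 4 derives the lowest possible activity, and Section 5 the capacity and the optimal activation function.

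## 2 Steady Firing in Sparsely-connected Networks

### 2.1 The Model

For a vector $v\in\mathbb R^N$ write $\langle v\rangle=N^{-1}\sum_i v_i$ and $\|v\|=\langle v^2\rangle^{1/2}$. For a matrix $B$, let $\|B\|_{op}$ be its operator norm and $\|B\|_2=(N^{-1}\mathrm{tr}\,BB^T)^{1/2}$. Throughout, $Z$ is a standard normal variable and $G$ a standard normal vector, so that $E\|BG\|^2=\|B\|_2^2$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

Neuron $j$ is connected to neuron $i$ if $c_{ij}=1$. The $c_{ij}\in\{0,1\}$ are independent over ordered pairs, with mean $K/N$, where $(\log N)^3\le K=N^{o(1)}$. The synaptic weights are $W_{ij}=c_{ij}A_{ij}/K$. The matrix $A$ is fixed before the wiring is drawn, has zero diagonal, and satisfies, for a constant $R$,

$$|A_{ij}|\le R\sqrt{K\log N},\qquad \sum_j (A_{ij}^2+A_{ji}^2)\le RNK,\qquad \|A\|_{op}\le RN. \tag{1}$$

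The activation function $F$ is *smooth*, by which we mean that $F$, $F'$ and $F''$ are continuous and bounded. The input fields evolve by

$$h(t+1)=WF(h(t)). \tag{2}$$

A state $h$ is nearly steady if $\Phi(h)=h-WF(h)$ is small. Its Jacobian is $J=J(h)=W\,\mathrm{diag}(F'(h))$, and $\|J^t\|_2$ is the root-mean-square factor by which $t$ linearized iterations amplify an isotropic perturbation.

If $h$ were independent of the wiring, the field $(WF(h))_i$ would be nearly Gaussian, with mean and variance

$$u_i(h)=\frac1N\sum_j A_{ij}F(h_j),\qquad v_i(h)=\frac1{NK}\sum_jA_{ij}^2F(h_j)^2 .$$

To test this prediction, fix 1-Lipschitz functions $\psi_i:\mathbb R\to[-1,1]$ that do not depend on the wiring, and define the discrepancy

$$\Delta(h)=\Big|\frac1N\sum_i\Big[\psi_i(h_i)-E\psi_i\big(u_i(h)+\sqrt{v_i(h)}\,Z\big)\Big]\Big| .$$

### 2.2 The Gaussianity of Stable Fields

**Theorem 1.**

*In the model above, fix $F$, $R$, $\Gamma\ge1$ and $0<\epsilon<1$. There are $\delta>0$ and $T$ such that, w.h.p., every $h\in\mathbb R^N$ with*

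$$\|\Phi(h)\|\le\delta,\qquad \max_{t\le T}\|J(h)^t\|_2\le\Gamma \tag{3}$$

*has $\Delta(h)\le\epsilon$. Moreover, all these states can be covered by $e^{\epsilon N}$ balls of radius $\epsilon$.*

**Proof:**

Let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$. Give a set $\mathcal S$ of states the weight

$$V(\mathcal S)=\int_{\mathcal S}\prod_i\varphi_\sigma(\Phi_i(y))\,dy .$$

This is a smoothed Kac-Rice integral without its determinant. (Kac-Rice bounds were extended to approximate critical points of spin glasses in [Huang and Sellke, 2023].) We shall see that the neighborhood of a single stable steady state outweighs all the non-Gaussian states together.

We use the following bound [Bandeira and van Handel, 2016]. Let an $N\times N$ matrix have independent centered entries bounded by $s_*$, and let the variances in each row and column sum to at most $s^2$. Then w.h.p. its operator norm is at most

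$$C\big(s+s_*\sqrt{\log N}\big), \tag{4}$$

with $C$ universal.

**Lemma 1.1.**

*There is a constant $R'$ such that w.h.p. $\|W\|_{op}\le R'$. For fixed $0\le k<l$, w.h.p. and uniformly in $h$,*

$$N^{-1}\mathrm{tr}\,J^l(J^k)^T=o(1),\qquad \|J^l\|_2^2=\langle (J\circ J)^l\mathbf 1\rangle+o(1), \tag{5}$$

*where $\circ$ is the entrywise product.*

**Proof:**

The first claim follows from (1) and from (4) applied to $W-A/N$.

Call $i$ *regular* if no two distinct backward walks from $i$, of length at most $l$, end at the same neuron. The union of two such walks has $n\le 2l$ vertices and at least $n$ edges. Hence $i$ is irregular with probability $O\big(\sum_{n\le 2l}N^{n-1}(K/N)^n\big)=o(1)$, and w.h.p. only $o(N)$ neurons are irregular.

For regular $i$, the $i$'th rows of $J^l$ and $J^k$ have disjoint supports, and each of their entries is a product along a single walk. The remaining rows have bounded length, because $\|J\|_{op}\le R'\|F'\|_\infty$. This gives (5). □

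**Lemma 1.2.**

*For $0<\eta<1/5$ there are $T$ and $L$ with the following property. For every small enough $\sigma$, w.h.p. every $h$ that satisfies (3) with $\delta=\eta\sigma$ has*

$$V\{y:\|y-h\|\le 2L\sigma\}\ge e^{-31\eta N}.$$

**Proof:**

We first construct an approximate inverse of $I-J$ whose determinant is known. For $0<z<1$ put $P(w)=\sum_{k=1}^n(zw)^k/k$, and expand the entire function

$$(1-w)e^{P(w)}=1+\sum_{k\ge1}e_kw^k .$$

As $n\to\infty$ it converges to $(1-w)/(1-zw)$ uniformly on the unit circle, so $\sum e_k^2\to(1-z)/(1+z)$. Fix $z$ and $n$ with $\sum e_k^2\le\eta^2/\Gamma^2$. Then fix $T$ with $\sum_{k>T}|e_k|(R'\|F'\|_\infty)^k\le\eta$.

Let $B=e^{P(J)}$. Its operator norm is at most a constant $L$. By (5), the positive powers of $J$ are asymptotically orthogonal and have trace $o(N)$. Together with (3), this yields

$$\|(I-J)B-I\|_2\le3\eta,\qquad \det B=e^{\mathrm{tr}\,P(J)}=e^{o(N)}, \tag{6}$$

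uniformly in $h$.

Now let $Y=h+\sigma BG$. By Taylor's formula,

$$\Phi(Y)=\Phi(h)+\sigma(I-J)BG-W\zeta,\qquad |\zeta_j|\le\tfrac12\|F''\|_\infty\sigma^2(BG)_j^2 .$$

Since $E(BG)_j^4\le3L^4$, we have for small $\sigma$

$$\big(E\|\Phi(Y)/\sigma-G\|^2\big)^{1/2}\le\eta+3\eta+R'\|F''\|_\infty L^2\sigma\le5\eta .$$

By Markov's inequality, the event $\mathcal G=\{\|G\|\le2,\ \|\Phi(Y)/\sigma-G\|\le10\eta\}$ has probability at least $1/2$. On $\mathcal G$ we have $\|Y-h\|\le2L\sigma$ and $\|\Phi(Y)/\sigma\|^2-\|G\|^2\le60\eta$. Changing variables from $y$ to $G$, the weight of the ball is at least

$$\det B\cdot E\Big[1_{\mathcal G}\exp\Big(\tfrac N2\|G\|^2-\tfrac N2\|\Phi(Y)/\sigma\|^2\Big)\Big]\ge e^{-30\eta N-o(N)}. \qquad □$$

**Lemma 1.3.**

*For fixed $\sigma\le\epsilon/8$, averaging over the wiring gives*

$$EV(\mathbb R^N)\le e^{o(N)},\qquad EV\{\Delta>\epsilon/2\}\le e^{-\epsilon^2N/32+o(N)} .$$

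**Proof:**

We first cover $\mathbb R^N$ by $e^{o(N)}$ cells, on each of which $u$ and $v$ are nearly constant. Each $u_i(y)$ and $v_i(y)$ is an average over $j$ of terms of size $N^{o(1)}$. Replace it by the average over $n=\lceil\sqrt N\rceil$ randomly sampled indices $j$, with $F(y_j)$ rounded to a multiple of $1/N$. By Hoeffding's inequality, some sample gives approximations $\bar u_i,\bar v_i$ with error at most $N^{-1/5}$ for all $i$. There are at most $(CN^2)^n=e^{o(N)}$ possible pairs $(\bar u,\bar v)$. The cell of a pair consists of the states that it approximates to this accuracy.

For fixed $y$, the fields $(WF(y))_i$ are independent. Hence

$$EV(\mathcal S)=\int_{\mathcal S}\prod_ik_i^y(y_i)\,dy,$$

where $k_i^y$ is the density of $(WF(y))_i+\sigma Z$. The field has mean $u_i(y)$ and bounded variance $(1-K/N)v_i(y)$. It is a sum of independent terms of size $O(\sqrt{\log N/K})$. Lindeberg's replacement argument, applied to translates of $\varphi_\sigma$, shows that $k_i^y$ is uniformly within some $\delta_N\to0$ of the normal density $\bar k_i$ with mean $\bar u_i$ and variance $\bar v_i+\sigma^2$. Chebyshev's inequality gives $k_i^y(x)\le C_\sigma/(1+(x-\bar u_i)^2)$. Thus, for all $y$ in the cell,

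$$k_i^y(x)\le \bar k_i(x)+\min\Big(\delta_N,\frac{C_\sigma}{1+(x-\bar u_i)^2}\Big).$$

The right side does not depend on $y$, and its integral is $1+o(1)$ uniformly. Normalize it to be the density of a variable $Y_i$, and take the $Y_i$ independent. The cell then contributes at most $e^{o(N)}\Pr(Y\in\mathcal S\cap\text{cell})$ to $EV(\mathcal S)$. This proves the first bound.

For $y$ in the cell, $E\psi_i(Y_i)$ is within $\sigma+o(1)$ of $E\psi_i(u_i(y)+\sqrt{v_i(y)}Z)$. So $\Delta(y)>\epsilon/2$ implies

$$\Big|N^{-1}\sum_i[\psi_i(y_i)-E\psi_i(Y_i)]\Big|>\epsilon/4 .$$

By Hoeffding's inequality, $Y$ satisfies this with probability at most $2e^{-\epsilon^2N/32}$. Summing over the cells gives the second bound. □

We can now finish the proof of Theorem 1. By (1) and the triangle inequality,

$$\|u(y)-u(h)\|\le R\|F'\|_\infty\|y-h\|,\qquad \|\sqrt{v(y)}-\sqrt{v(h)}\|\le\sqrt R\,\|F'\|_\infty\|y-h\| .$$

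Hence $\Delta$ has a Lipschitz constant $L_0\ge1$ that does not depend on $N$. Take $\eta=\epsilon^2/2000$, then $\sigma\le\epsilon/8$ so small that Lemma 1.2 applies and $2L\sigma L_0<\epsilon/2$, and then $\delta=\eta\sigma$.

If a state satisfying (3) had $\Delta(h)>\epsilon$, its whole ball would lie in $\{\Delta>\epsilon/2\}$. That set would have weight at least $e^{-31\eta N}>e^{-\epsilon^2N/40}$. By Lemma 1.3 and Markov's inequality, w.h.p. it does not.

Finally, states at mutual distance at least $\epsilon$ have disjoint balls. A maximal such family of states satisfying (3) therefore has at most $V(\mathbb R^N)e^{31\eta N}\le e^{\epsilon N}$ members, w.h.p. □

## 3 Retrieval in Low-activity Hebbian Networks

We now store $M$ memories by the rule of [Tsodyks and Feigel'man, 1988], at load $M/K\to\alpha\in(0,\infty)$ and fixed coding level $0<p\le1/2$. The $\xi_i^\mu$ are independent copies of a variable $\xi$ with mean 0 and variance 1. It equals $\xi_+=\sqrt{(1-p)/p}$ with probability $p$ (a *foreground* neuron), and $-\sqrt{p/(1-p)}$ otherwise (a *background* neuron). The weights are given by

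$$A_{ij}=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\qquad(i\ne j).$$

Symmetric coding is the case $p=1/2$.

Let $m^\mu=\langle\xi^\mu F(h)\rangle$ be the overlaps. A *retrieval state* is a sequence $h=h^N$, which may depend in any way on the memories, the wiring and additional randomness, such that in probability

$$\|\Phi(h)\|\to0,\qquad m^1\to m>0,\qquad\sum_{\mu\ge2}(m^\mu)^2\to0,\qquad\langle F(h)^2\rangle\to q,$$

for constants $m$ and $q$. It is *stable* if there is a $\Gamma$ such that, for every fixed $t$, w.h.p. $\|J^t\|_2\le\Gamma$.

The equations in the next theorem are the known mean-field ones (e.g., [Pereira-Obilinovic *et al.*, 2023]). What is new is that no stable retrieval state escapes them.

**Theorem 2.**

*Let $F$ be smooth, let $m>0$, and put $H=m\xi+\sqrt{\alpha q}\,Z$. A stable retrieval state with parameters $m,q$ exists if and only if*

$$m=E\,\xi F(H),\qquad q=EF(H)^2,\qquad\chi:=\alpha EF'(H)^2\le1. \tag{7}$$

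*In every such state, the empirical distribution of $(\xi_i^1,h_i)$ converges in probability to that of $(\xi,H)$.*

**Proof:**

We begin with the properties of the weights.

**Lemma 2.1.**

*W.h.p. $A$ satisfies (1). Both $(A\circ A)/(NK)$ and $W\circ W$ are w.h.p. within $o(1)$ of $\alpha\mathbf 1\mathbf 1^T/N$ in operator norm.*

**Proof:**

Let $\Xi$ be the $N\times M$ matrix of memories. Hoeffding's inequality gives the first bound in (1). Applied to the entries of $\Xi^T\Xi/N$, it also gives $\|\Xi\|_{op}^2\le2N$, since $M=N^{o(1)}$. The rows of $\Xi$ have squared length $O(M)$, so the other two bounds follow.

Let $\Theta_{ij}=A_{ij}^2/M-1$ for $i\neq j$, and $\Theta_{ii}=0$. The vector $(A_{12},A_{23},A_{34},A_{41})/\sqrt M$ is a normalized sum of bounded independent vectors with identity covariance. Its moments converge to those of four independent normals, so $E\Theta_{12}\Theta_{23}\Theta_{34}\Theta_{41}\to0$. Hence $E\,\mathrm{tr}\,\Theta^4=o(N^4)$ and $\|\Theta\|_{op}=o(N)$. This proves the claim for $A\circ A$.

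The matrix $W\circ W-(A\circ A)/(NK)$ is handled by (4), with $s_*=O(\log N/K)$ and $s^2=O(\log^2N/K)$. □

By Lemma 2.1 and (5), uniformly in $h$,

$$\|J^t\|_2^2=\big(\alpha\langle F'(h)^2\rangle\big)^t+o(1). \tag{8}$$

*Necessity.* We have $u_i=\sum_\mu\xi_i^\mu m^\mu+O(M/N)$, so in a retrieval state $\|u-m\xi^1\|\to0$. Lemma 2.1 gives $\|v-\alpha q\mathbf 1\|\to0$. Apply Theorem 1 conditionally on the memories, with test functions $\psi_i(x)=\psi(\xi_i^1,x)$. This yields the convergence of the empirical distribution, and hence the two equations in (7). By (8), $\|J^t\|_2^2\to\chi^t$, so stability forces $\chi\le1$.

*Sufficiency.* Here the tree argument of [Derrida *et al.*, 1987] is enough. Run (2) from $h(0)=m\xi^1+\sqrt{\alpha q}\,G$. Let $\Psi(\rho)=EF(H)F(H')/q$, where $H$ and $H'$ share $\xi$ and their noises have correlation $\rho$. Put $\rho_0=0$ and $\rho_{t+1}=\Psi(\rho_t)$.

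Outside an event of probability $N^{-1+o(1)}$, the backward neighborhoods of two given neurons, to any fixed depth, can be coupled to independent branching trees. These have Binomial$(N-1,K/N)$ offspring, and independent memory vectors and initial noises at their vertices. We claim that, given the memory vector $\boldsymbol\xi$ of the root, its pair of fields $(h(t),h(t+1))$ is asymptotically Gaussian, with means $m\xi^1$, variances $\alpha q$ and correlation $\rho_t$.

Assume this for $t$. Let $a,a'$ each be one of the signals sent at times $t$ and $t+1$ by a child with memory vector $\tilde{\boldsymbol\xi}$. Then $E(a|\tilde{\boldsymbol\xi})$ and $E(aa'|\tilde{\boldsymbol\xi})$ are within $o(1)$, in $L^2$, of functions of $\tilde\xi^1$ alone. Bessel's inequality gives

$$\sum_{\mu\ge2}(E\,\tilde\xi^\mu a)^2\to0. \tag{9}$$

Given $\boldsymbol\xi$, the next pair of fields is a sum of independent terms. By (7) and (9), its means are $m\xi^1+o(1)$ in probability. Its covariances are, up to $o(1)$,

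$$K^{-1}E[(\boldsymbol\xi\cdot\tilde{\boldsymbol\xi})^2aa'\,|\,\boldsymbol\xi]=\alpha E(aa')+o(1).$$

Here we used $\sum_\mu(\xi^\mu)^2/M\to1$, and Cauchy-Schwarz with $E[(\boldsymbol\xi\cdot\tilde{\boldsymbol\xi})^4|\boldsymbol\xi]=O(M^2)$. The third absolute moments sum to $O(K^{-1/2})$, so the central limit theorem gives the claim for $t+1$. The same computation for $h(1)$, which is independent of the root's initial noise, gives the claim for $t=0$.

Since the two trees are independent, empirical averages converge to these Gaussian values. The expectation of $\sum_{\mu\ge2}(m^\mu)^2$ equals the left side of (9) up to $MN^{-1+o(1)}$, so it tends to zero. Also

$$\|\Phi(h(t+1))\|^2\le R'^2\|F(h(t+1))-F(h(t))\|^2\to2R'^2q(1-\rho_{t+1}).$$

By the Hermite expansion, $\Psi$ is a power series with non-negative coefficients, with $\Psi(1)=1$ and $\Psi'(1)=\chi\le1$. Also $\Psi(0)>0$, because $m>0$. Hence $\Psi(\rho)>\rho$ on $[0,1)$, and $\rho_t\to1$. If $t_N\to\infty$ slowly enough, $h(t_N)$ is thus a retrieval state. It is stable by (8). □

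The proof of necessity also applies to weights $A_{ij}=\pm\gamma\sqrt K$ with independent random signs, with $m=0$ and $\alpha=\gamma^2$. This is a sparse version of the network of [Sompolinsky *et al.*, 1988]. If none of its mean-field solutions has $\chi\le1$, it has no stable steady state at all.

It is convenient to measure the field in units of its noise. Put

$$r=\frac{m}{\sqrt{\alpha q}},\qquad X=r\xi+Z,\qquad f(x)=F(\sqrt{\alpha q}\,x).$$

Here $r$ is the signal-to-noise ratio, which determines the accuracy of retrieval. From now on, functions inside an expectation are evaluated at $X$. Conditions (7) become

$$\alpha=\frac{(E\,\xi f)^2}{r^2Ef^2},\qquad Ef'^2\le Ef^2 . \tag{10}$$

Conversely, let $r>0$, and let $f$ be smooth with $E\,\xi f>0$ and $Ef'^2\le Ef^2$. Then $F(h)=f(rh/E\,\xi f)$ solves (7) at the load (10).

## 4 The Lowest Level of Activity

We consider two measures of how much the network fires. One is the fraction of neurons with $F(h_i)\ne0$. The other, which we call the *activity*, is the limit of $\langle|F(h)|\rangle^2/\langle F(h)^2\rangle$. It is the sparseness of [Treves and Rolls, 1991], and the square of the ratio restricted by Meilijson and Ruppin. By Theorem 2 it equals $(E|f|)^2/Ef^2$.

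Threshold-linear random networks are known to lose stability when half of their neurons are active [Kadmon and Sompolinsky, 2015]. In our setting one half is a barrier for every activation function, monotone or not.

**Theorem 3.**

*For any smooth $F$ and any load $\alpha>0$, in a stable retrieval state asymptotically at least half of the foreground neurons, or at least half of the background neurons, fire. So the firing fraction is at least $p/2$. The activity is at least $e^{-2}p$.*

*Conversely, for each $\epsilon>0$, some smooth non-negative nondecreasing $F$ has, at some positive load, a stable retrieval state with firing fraction below $p/2+\epsilon$ and activity below $p/\pi+\epsilon$.*

**Proof:**

Let $E_c$ denote expectation within class $c$, foreground or background, and let $p_c\ge p$ be the probability of the class. Within a class, $X$ is normal with unit variance. By (10), some class has $E_cf'^2\le E_cf^2$.

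We use the Gaussian Faber-Krahn inequality [Ehrhard, 1984]. Among open sets of given Gaussian measure, a half-line minimizes the infimum of $E\phi'(Z)^2/E\phi(Z)^2$ over functions $\phi$ that vanish outside the set. For $(0,\infty)$ this infimum is 1, attained by $z_+=\max(z,0)$. For smaller half-lines it exceeds 1. So the open set $\{f\ne0\}$ has probability at least $1/2$ in that class, and Theorem 2 transfers this bound to the network.

Next normalize $Ef^2=1$, so that $E_cf^2\le1/p$. The logarithmic Sobolev inequality [Gross, 1975] states that

$$E_c(f^2\log f^2)\le 2E_cf'^2+E_cf^2\,\log E_cf^2 .$$

Averaging over the classes gives $E(f^2\log f^2)\le2+\log(1/p)$. Jensen's inequality for the weight $f^2$ gives $E(f^2\log f^2)\ge-2\log E|f|$. Hence $(E|f|)^2\ge e^{-2}p$.

For the converse, note that $E(Z+\delta)_+^2>\Pr(Z>-\delta)$ for $\delta>0$. Truncating and smoothing $(z+\delta)_+$ thus gives a smooth non-negative nondecreasing $\phi$ that vanishes below $-2\delta$ and has $E\phi'(Z)^2<E\phi(Z)^2$. For small $\delta$, its ratio $(E\phi(Z))^2/E\phi(Z)^2$ can be made close to the value $1/\pi$ of $z_+$. Take $f(x)=\phi(x-r\xi_+)$. As $r\to\infty$ the contribution of the background vanishes, so a large $r$ gives the required state. □

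For symmetric coding and odd $F$ the two classes behave alike, and at least half of *all* neurons must fire. In that model, a stable retrieval state cannot have a silent majority.

## 5 Optimal Stable Firing

### 5.1 Capacity is determined by a single neuron

We now restrict attention to non-negative nondecreasing $F$. For $0<\kappa<1$, consider the supremum of the loads at which some smooth function of this kind has a stable retrieval state of activity at most $\kappa'$. The *capacity* $\alpha^*(\kappa)$ is the limit of this supremum as $\kappa'\downarrow\kappa$. An empty supremum is zero.

Let $g(x)=E(\xi|X=x)/r$ for $r>0$, and $g(x)=x$ for $r=0$. For $r>0$, $g$ is a positive multiple of $\lambda-p$, where the sigmoid $\lambda$ is the neuron's belief that it belongs to the foreground. The function $g$ is jointly continuous in $r$ and $x$. It satisfies $Eg=0$, and $g'=\mathrm{Var}(\xi|X=x)$ is positive and bounded. Let $\mathcal C$ be the cone of non-negative, nondecreasing, absolutely continuous $f$ with $E(f^2+f'^2)<\infty$.

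**Theorem 4.**

*The capacity $\alpha^*(\kappa)$ is the value of the problem*

$$\operatorname*{Max}_{r\ge0,\ 0\ne f\in\mathcal C}\ \frac{(Egf)^2}{Ef^2}\qquad\text{subject to}\qquad(Ef)^2\le\kappa Ef^2,\qquad Ef'^2\le Ef^2 . \tag{11}$$

*The maximum is attained if the problem is feasible. Otherwise the capacity is zero.*

**Proof:**

Let $(r_n,f_n)$ be feasible for $\kappa_n\to\kappa$, with $Ef_n^2=1$ and with values tending to a positive limit. The values are at most $1/r_n^2$, so we may assume $r_n\to r$. The $f_n$ are bounded in $H^1$ on compact intervals. Along a subsequence they converge locally uniformly to some $f$, and their derivatives converge weakly on compact intervals. Hence $Ef'^2\le1$.

Integration by parts gives $EZ^2\phi(Z)^2\le2E\phi(Z)^2+4E\phi'(Z)^2$. Applied within each class, it shows that $EX^2f_n^2$ is bounded. So the tails are uniformly negligible, and $Ef_n$, $Ef_n^2$ and $Egf_n$ converge to their values at $(r,f)$. This proves that the maximum is attained. By (10), it also proves that $\alpha^*(\kappa)$ does not exceed it.

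Conversely, let $(r,f)$ be feasible. Then $f$ is not constant, so $Egf>0$. Adding a small positive constant to $f$ makes the last constraint strict. Freeze $f$ outside a large interval, mollify it, and replace $r=0$ by a small positive value if necessary. The result is smooth and still has $Ef'^2<Ef^2$. Its value and activity are arbitrarily close to the original ones. Theorem 2 supplies the retrieval state. □

If the last constraint in (11) is dropped and $r$ is fixed, we recover the problem solved by Meilijson and Ruppin. For $d\ge0$ and $Ef^2=1$,

$$Egf\le E(g-d)_+f+d\,Ef\le\sqrt{E(g-d)_+^2}+d\sqrt\kappa . \tag{12}$$

The activity of $(g-d)_+$ has a strictly negative derivative in $d$, by Cauchy-Schwarz, and decreases to zero. Take $d=0$ if $g_+$ has activity at most $\kappa$, and otherwise take the $d$ that gives activity $\kappa$. Equality in (12) then holds exactly when $f$ is proportional to the TS function $(g-d)_+$. We denote this optimal value of $Egf$ by $S(r)$. In particular, $g_+$ is the optimum when activity is unrestricted.

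### 5.2 The Optimality of a Quadratic Onset

**Theorem 5.**

*Let $0<\kappa<1$, and let $(r,f)$ solve (11). Suppose that $f$ is not proportional to the unrestricted optimum $g_+$, which is automatic if $\kappa\le p/2$. Then:*

*(a) The optimum is marginally stable: $Ef'^2=Ef^2$.*

*(b) The function $f$ is continuously differentiable and vanishes on a half-line $(-\infty,x_0]$. For some $c>0$, $f(x)\sim c(x-x_0)^2$ as $x\downarrow x_0$.*

*(c) Let $\omega$ be the density of $X$. There are constants $\nu_1>0$, $\nu_0,b\ge0$ and $\theta$ such that*

$$\nu_1\,\omega(x)f'(x)=\Big(E\big[(\nu_0g-b-\theta f)\,1_{X>x}\big]\Big)_+ . \tag{13}$$

*(d) The capacity is strictly below the TS value: $\alpha^*(\kappa)<S(r)^2$.*

By Theorem 3, problem (11) is feasible for all $\kappa>p/\pi$. So the conclusions hold without further conditions for $p/\pi<\kappa\le p/2$.

**Proof:**

We first rule out a TS function with a raised threshold.

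**Lemma 5.1.**

*If $f=(g-d)_+$, with $d>0$, has activity $\kappa$, then $(r,f)$ does not solve (11).*

**Proof:**

For $r=0$, integration by parts gives $Ef'^2=Egf=Ef^2+d\,Ef$, so $f$ is not feasible.

Let $r>0$. By the implicit function theorem, the threshold $d$ that gives activity $\kappa$ is a smooth function of $r$ nearby. Write $\hat\xi=rg$ and $D=rd$. By (12),

$$rS=\sqrt{E(\hat\xi-D)_+^2}+D\sqrt\kappa ,$$

and the right side is stationary in $D$. Realize $rX$ as the value at time $r^2$ of a Brownian motion with drift $\xi$. The posterior mean $\hat\xi$ is then a continuous martingale with diffusion coefficient $\mathrm{Var}(\xi|X)=g'$ [Liptser and Shiryaev, 1977]. By Itô's formula, the derivative of $E(\hat\xi-D)_+^2$ with respect to $r^2$, at fixed $D$, is $E(g'^2\,1_{g>d})=Ef'^2$. It follows that $Ef'^2=(S+rS')\sqrt{Ef^2}$. Since $S\sqrt{Ef^2}=Egf=Ef^2+d\,Ef$, we obtain

$$\frac{Ef'^2}{Ef^2}=\Big(1+\frac{d\,Ef}{Ef^2}\Big)\Big(1+\frac{rS'(r)}{S(r)}\Big). \tag{14}$$

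So if $f$ is feasible, then $S'(r)<0$.

Now move to the TS function at $r-\delta$. This gains at least $c_1\delta$ in value, and raises the ratio (14) by at most $C\delta$. Round its corner, replacing $y_+$ by $(y+\epsilon)^2/(4\epsilon)$ for $|y|\le\epsilon$, where $y=g-d$. The integral of the squared slope over $[-\epsilon,\epsilon]$ falls from $\epsilon$ to $2\epsilon/3$. Hence $Ef'^2$ falls by at least $c_2\epsilon$, whereas $Ef$, $Ef^2$ and $Egf$ change by only $O(\epsilon^2)$. Raising $d$ by $O(\epsilon^2)$ restores the activity constraint, at a further cost of $O(\epsilon^2)$.

Take $\epsilon$ to be a large constant times $\delta$, and then take $\delta$ small. The new pair is feasible and has a larger value. □

*The multipliers.* Normalize $Ef^2=1$. No direction $\phi\in\mathcal C$ can strictly improve, to first order, both $Egf/\sqrt{Ef^2}$ and all the active constraints, since $f+t\phi$ would then be a better solution. Separate the convex cone of these first-order changes from the open orthant. This gives multipliers $\nu_0,\nu_1,\nu_2\ge0$, for the objective, the stability constraint and the activity constraint respectively. They are not all zero, they vanish for inactive constraints, and

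$$E\,w\phi\le\nu_1Ef'\phi'\quad\text{for all }\phi\in\mathcal C,\qquad w=\nu_0g-b-\theta f. \tag{15}$$

Here $b=\nu_2Ef$ and $\theta=\nu_0Egf-\nu_1-\nu_2\kappa$. By homogeneity, equality holds for $\phi=f$.

Put $I(x)=E(w\,1_{X>x})$. By Fubini's theorem, $E\,w\phi=\phi(-\infty)Ew+\int\phi'I\,dx$. So (15) and its equality case give

$$Ew\le0,\qquad f(-\infty)\,Ew=0,\qquad I\le\nu_1\omega f'\ \text{ a.e., with equality where }f'>0. \tag{16}$$

*The stability multiplier is positive.* Suppose that $\nu_1=0$.

If $\theta>0$, then $\nu_0>0$. Put $k=(\nu_0g-b)/\theta$. Using (15) for $\phi=k_+$, and its equality for $\phi=f$,

$$E(k_+-f)^2\le E(k-f)(k_+-f)\le0 .$$

Thus $f$ is proportional to $(g-b/\nu_0)_+$. The case $b=0$ is excluded by hypothesis. If $b>0$ the activity constraint is active, which contradicts Lemma 5.1.

If $\theta\le0$, then $w$ is nondecreasing, so $I\le0$ forces $w\le0$. Since $E\,wf=0$, $w$ vanishes on the half-line $\{f>0\}$. As $g$ is strictly increasing, this requires $\nu_0=0$. Then $\nu_2>0$ and $\theta<0$, so $f$ is constant where it is positive. By continuity $f$ is constant, which contradicts $\kappa<1$.

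Hence $\nu_1>0$. This gives (a), and (16) gives (c). In particular, $f'$ is continuous.

*There is a threshold.* Suppose that $Ew=-b-\theta Ef=0$. Then $\theta\le0$, so $w$ is nondecreasing with mean zero. It is not identically zero, since $f$ would then be constant. So $w\le-c_1<0$ near $-\infty$, and there

$$I(x)=-E(w\,1_{X\le x})\ge c_1\Pr(X\le x)\ge c_2\,\omega(x)/|x| .$$

By (13), $f'$ is not integrable at $-\infty$, which contradicts $f\ge0$.

Therefore $Ew<0$. By (16), $f(-\infty)=0$, and by (13), $f'=0$ near $-\infty$. So $f$ vanishes on a maximal half-line $(-\infty,x_0]$. Continuity of $I$ and maximality give $I(x_0)=0$.

*The onset is quadratic.* We have $I'=(b-\nu_0g+\theta f)\,\omega$. We claim that $b>\nu_0g(x_0)$.

If $\nu_0=0$, this follows from $I(-\infty)<0=I(x_0)$. Suppose instead that $\nu_0>0$ and $b\le\nu_0g(x_0)$. Since $g'(x_0)>0$ and $f(x)=o(x-x_0)$, we get $I'<0$ just to the right of $x_0$. By (13), $f$ then vanishes beyond $x_0$, a contradiction.

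Now (13) gives (b), with $c=(b-\nu_0g(x_0))/(2\nu_1)$. Thus $f$ is not a TS function, and (d) follows from the equality case of (12).

*The case $\kappa\le p/2$.* It remains to show that $g_+$ always has activity above $p/2$. For $r=0$ its activity is $1/\pi$.

For $r>0$, let $\Lambda$ be the likelihood ratio of foreground to background, let $y=(\Lambda-1)_+$, and let $E_0$ denote the background expectation. Then $g_+$ is proportional to $y/(1+py)$, and its activity divided by $p$ is

$$\frac{(E_0y)^2}{E_0\big[y\cdot py/(1+py)\big]} .$$

At a fixed distance between the class means, this decreases in $p$. So it suffices to show that it exceeds $1/2$ when $p=1/2$. There it equals $(E|\hat\xi|)^2/E\hat\xi^2$, with $\hat\xi=\tanh(rX)$.

Put $\tau=\Pr(|Z|<r)$. Then $E|\hat\xi|=\tau$ and $E\hat\xi^2\le\tau$. Also $E\hat\xi^2=E\,\xi\hat\xi\le r^2$, because $\tanh$ is 1-Lipschitz. The ratio is therefore at least $\max(\tau,\tau^2/r^2)$. The first term increases with $r$ and the second decreases. Both exceed $1/2$ at $r=0.7$, where $\tau>0.51$. This completes the proof of Theorem 5. □

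Where $f$ is increasing, (13) can be written as

$$-\nu_1(\omega f')'/\omega+\theta f=\nu_0g-b .$$

Without its first term, this is the equation of the TS function. Stability adds a diffusion term, which removes the corner but preserves the threshold.

## 6 Summary

In the sparse networks studied here, the Gaussian fields that are usually assumed follow from stability, and they hold in every stable steady state. This made it possible to optimize the activation function over stable retrieval states rather than over one iteration. Stable retrieval needs at least half of the foreground or half of the background to fire. Unless the unrestricted optimum meets the activity limit, the best monotone function is marginally stable and rises quadratically from its threshold. An expansive onset is also seen in cortical neurons, where it is usually attributed to membrane noise [Miller and Troyer, 2002]. Here it arises from the demand that the network hold its memories steadily.

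Our notion of stability concerns random perturbations, and ignores any $o(N)$ special directions, such as those of the memories. The restrictions we proved therefore hold under every stronger requirement, while the existence statements are made only in the sense defined in Section 3. We have not treated fixed points whose transient amplification grows with $N$, chaotic retrieval, or reciprocal wiring. Theorems 2 to 5 also assume identical neurons with no external input.

## References

[arXiv:2612.36818] Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach. Preprint.

[arXiv:2612.43803] On the number of equilibria of random recurrent neural networks. Preprint.

[Bandeira and van Handel, 2016] A.S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44:2479–2506, 2016.

[Ben Arous *et al.*, 2021] G. Ben Arous, Y.V. Fyodorov, and B.A. Khoruzhenko. Counting equilibria of large complex systems by instability index. *Proc. Nat. Acad. Sci. USA*, 118:e2023719118, 2021.

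[Cohen and Lengyel, 2025] U. Cohen and M. Lengyel. Dynamical stability for dense patterns in attractor neural networks. arXiv:2507.10383, 2025.

[Derrida *et al.*, 1987] B. Derrida, E. Gardner, and A. Zippelius. An exactly solvable asymmetric neural network model. *Europhys. Lett.*, 4:167–173, 1987.

[Ehrhard, 1984] A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 17:317–332, 1984.

[Gross, 1975] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[Huang and Sellke, 2023] B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023.

[Kadmon and Sompolinsky, 2015] J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. *Phys. Rev. X*, 5:041030, 2015.

[Komlós and Paturi, 1993] J. Komlós and R. Paturi. Effect of connectivity in an associative memory model. *J. Comput. System Sci.*, 47:350–373, 1993.

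[Liptser and Shiryaev, 1977] R.S. Liptser and A.N. Shiryaev. *Statistics of Random Processes I*. Springer, 1977.

[Meilijson and Ruppin, 1996] I. Meilijson and E. Ruppin. Optimal firing in sparsely-connected low-activity attractor networks. *Biological Cybernetics*, 74:479–485, 1996.

[Miller and Troyer, 2002] K.D. Miller and T.W. Troyer. Neural noise can explain expansive, power-law nonlinearities in neural response functions. *J. Neurophysiol.*, 87:653–659, 2002.

[Pereira-Obilinovic *et al.*, 2023] U. Pereira-Obilinovic, J. Aljadeff, and N. Brunel. Forgetting leads to chaos in attractor networks. *Phys. Rev. X*, 13:011009, 2023.

[Sompolinsky *et al.*, 1988] H. Sompolinsky, A. Crisanti, and H.J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61:259–262, 1988.

[Stubenrauch *et al.*, 2023] J. Stubenrauch, C. Keup, A.C. Kurth, M. Helias, and A. van Meegen. The distribution of unstable fixed points in chaotic neural networks. arXiv:2210.07877, 2023.

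[Tirozzi and Tsodyks, 1991] B. Tirozzi and M. Tsodyks. Chaos in highly diluted neural networks. *Europhys. Lett.*, 14:727–732, 1991.

[Treves and Rolls, 1991] A. Treves and E.T. Rolls. What determines the capacity of autoassociative memories in the brain? *Network*, 2:371–397, 1991.

[Tsodyks and Feigel'man, 1988] M.V. Tsodyks and M.V. Feigel'man. The enhanced storage capacity in neural networks with low activity level. *Europhys. Lett.*, 6:101–105, 1988.

[Wainrib and Touboul, 2013] G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.*, 110:118101, 2013.
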